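\documentclass[conference,a4paper,10pt]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\title{Exact Limits of Privacy-Utility Management of Hypothesis Tests with Output Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A management unit releases data for a test on a utility hypothesis and protects a correlated privacy hypothesis. The tractable guarantees of Li and Oechtering for this problem come from repeating one fixed channel. We determine how far they can be improved when each channel may depend on the past outputs but nothing private is stored between channel uses. We assume finitely many hypotheses, i.i.d.\ data with a common finite support, and a compact set of admissible channels that contains the identity. A lower bound on the utility error probability and a matching policy give the exact region of the two error exponents. The region is single-letter when utility is guaranteed through a Chernoff information rate. We also give a necessary and sufficient condition for identifying the utility hypothesis with vanishing further leakage, and the best exponent of that task. For every $k$ there is a four-letter source, with unconstrained channels, on which single-slot feedback achieves vanishing leakage at no loss in the utility exponent, while every repeated block channel of length at most $k$ with privacy exponent zero loses almost all of it.
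\end{abstract}

\section{Introduction}
\label{sec:intro}
Hypothesis tests serve in privacy problems as a model of the adversary \cite{log2019}, of the intended use of the data \cite{liao2017}, or of both \cite{lo2018,sun2018,erdemir2021,kurri2026}. In the model of Li and Oechtering \cite{lo2018}, one recipient runs a Bayesian utility test and a Bayesian privacy test on a managed sequence. They express the best privacy exponent as an infimum over all block lengths. To obtain guarantees that can be evaluated, they apply one fixed channel independently to successive slots or blocks. Their hypotheses are binary, and the $m$-ary case is left for future work.

Such a policy has the merit that it keeps no private data from one block to the next. It would keep this merit if it chose each channel after looking at the outputs already released. Adaptation of this kind does not improve the error exponents of a test between two simple hypotheses \cite{hayashi2009}; see \cite{joseph2019} for a similar conclusion under local differential privacy. It can help with more hypotheses, for which bounds are given in \cite{nitinawarat2013}. Sun and Tay \cite{sun2018} study the two exponents for non-adaptive local channels. Erdemir, Dragotti, and G\"und\"uz \cite{erdemir2021} choose release channels adaptively and optimize the choice numerically. Kurri, Narayanan, Prabhakaran, and Sahasranand \cite{kurri2026} show that clients without a shared secret cannot in general disclose only the class of their distribution, and that a secret key removes this obstacle. To our knowledge, the exact exponents of adaptive release without a key have not been determined.

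In this paper, we determine them for any finite number of hypotheses. We first bound the utility error probability of every feedback policy from below and construct a policy that meets the bound (Theorem~\ref{th:region}). We then require that asymptotically nothing about the privacy hypothesis is disclosed beyond what the utility hypothesis implies. We characterize when a consistent utility test remains possible and find its best exponent (Theorem~\ref{th:private}). Examples show that the gain over repeated channels of any bounded block length is unbounded (Theorem~\ref{th:gain}), but that single-slot feedback cannot remove the leakage in the example of \cite{lo2018}. Throughout, the energy constraint of \cite{lo2018} is imposed in each slot or block, as it is for the repeated channels there. We do not evaluate the infimum of \cite{lo2018} over policies with unrestricted private memory.

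\section{Problem Statement}
\label{sec:problem}
The pair of the utility hypothesis $U\in\mathcal U$ and the privacy hypothesis $P\in\mathcal P$ takes values $\theta=(u,p)$ in a finite set $\Theta\subseteq\mathcal U\times\mathcal P$. All prior probabilities are at least $\pi_{\min}>0$, and neither hypothesis is constant. The \emph{class} $\Theta_u\ne\emptyset$ consists of the pairs with utility value $u$. Let $\cD_U$ and $\cD_P$ be the sets of ordered pairs $(\theta,\theta')$ that differ in $u$ and in $p$, respectively. Given $\theta$, the inputs $X_i$ are i.i.d.\ with pmf $p_\theta$. These pmfs are distinct and have the same finite support $\cX$. The noise $Z_i$ is i.i.d.\ with finite support $\mathcal Z$ and is independent of the hypotheses and inputs.

Let $\cW$ be a compact set of channels $W(y|x,z)$ with outputs in $\cX$ that contains the identity $y=x$. The main instance is the set of all channels that obey the constraint of \cite{lo2018} in one slot,
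\begin{equation}
0\le y+z-x\le s .
\label{eq:energy}
\end{equation}
If this set is nonempty, the largest and smallest $x$ force $0\le z\le s$ for all $z$, so it contains the identity. We call $\cW$ \emph{unconstrained} if it contains every channel. This happens in (\ref{eq:energy}) when $\min\mathcal Z$ and $s-\max\mathcal Z$ are at least the diameter of $\cX$. Blocks of a fixed length, with (\ref{eq:energy}) averaged over each block, are covered by treating a block as one letter.

\begin{definition}
A \emph{feedback policy} selects in slot $i$ a channel $W_i=f_i(Y^{i-1})\in\cW$ and draws $Y_i$ from $W_i(\cdot|X_i,Z_i)$ with fresh randomness.
\end{definition}

Let $W_\theta$ be the output pmf of $W$ under $\theta$, and let $\PP_\theta(y^n)=\prod_iW_{i,\theta}(y_i)$. Let $\alpha_U$ and $\alpha_P$ be the Bayes error probabilities for $U$ and $P$ given $Y^n$. For pmfs $F,F'$ with a common support and $\mu\in[0,1]$, put
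\begin{equation}
\begin{aligned}
C_\mu(F\|F')&=-\log\textstyle\sum_yF(y)^\mu F'(y)^{1-\mu}\\
&=\min_R\,\{\mu D(R\|F)+(1-\mu)D(R\|F')\}.
\end{aligned}
\label{eq:var}
\end{equation}
This is concave in $\mu$, and $C=\max_\mu C_\mu$ is the Chernoff information. Without management the utility exponent is $C_U=\min_{\cD_U}C(p_\theta\|p_{\theta'})$.

\begin{definition}
A pair $(\lambda,E)$ is \emph{achievable} if some sequence of $n$-slot feedback policies satisfies
\begin{equation*}
\liminf_{n\to\infty}\frac1n\log\frac1{\alpha_U}\ge\lambda,\qquad
\limsup_{n\to\infty}\frac1n\log\frac1{\alpha_P}\le E .
\end{equation*}
It is \emph{Chernoff-achievable} if this holds with the first condition replaced by $\liminf_n\frac1n\min_{\cD_U}C(\PP_\theta\|\PP_{\theta'})\ge\lambda$.
\end{definition}

The second utility condition is the stronger one. Up to a vanishing additive term, it is the one imposed in \cite{lo2018}.

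We collect some elementary facts. The overlap of two measures is $\omega(F,F')=\sum_y\min\{F(y),F'(y)\}$. It does not decrease when both pass through the same channel. As in \cite{leang1997},
\begin{equation}
\pi_{\min}\max_{\cD_U}\omega(\PP_\theta,\PP_{\theta'})\le\alpha_U\le\sum_{\cD_U}\omega(\PP_\theta,\PP_{\theta'}),
\label{eq:pair}
\end{equation}
and likewise for $P$. The left inequality holds because every decision is wrong for one member of each pair. The right one follows from the maximum likelihood rule.

Let $B=\max\log(p_\theta(x)/p_{\theta'}(x))$ over all $\theta,\theta',x$. Then $W_\theta\le e^BW_{\theta'}$ and $C_\mu(p_\theta\|p_{\theta'})\le B$. The Hellinger distance $h$, given by $h^2(F,F')=1-\sum_y\sqrt{F(y)F'(y)}$, and the total variation distance satisfy $h^2\le\TV\le\sqrt2h$. For all $\theta,\theta',\gamma\in\Theta$, factoring a difference of squares gives
\begin{equation}
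\begin{aligned}
8e^{-B}h^2(W_\theta,W_{\theta'})&\le\sum_y\frac{(W_\theta(y)-W_{\theta'}(y))^2}{W_\gamma(y)}\\
&\le8e^Bh^2(W_\theta,W_{\theta'}),
\end{aligned}
\label{eq:chi}
\end{equation}
where the sum is over the common support.

\section{Error Exponents of Feedback Policies}
\label{sec:region}
In this section, we show that the performance of feedback policies is governed by deterministic paths of channels and output distributions.

\subsection{Lower Bound on the Error Probability}

\begin{definition}
A \emph{schedule} $\sigma$ is a map $t\mapsto(W^t,Q^t)$ on $[0,1]$ that is constant on each of finitely many intervals. Here $W^t\in\cW$, and $Q^t$ is a pmf supported within the common support of the $W^t_\theta$. We put
\begin{equation*}
J_\theta(t)=\int_0^tD(Q^\tau\|W^\tau_\theta)\,d\tau .
\end{equation*}
For a pair $(\theta,\theta')$, which is suppressed in the notation, let
\begin{equation*}
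G_\mu(t)=\mu J_\theta(t)+(1-\mu)J_{\theta'}(t)+(1-t)C_\mu(p_\theta\|p_{\theta'}).
\end{equation*}
With $t$ and $\mu$ ranging over $[0,1]$, we define
\begin{equation*}
\begin{aligned}
E(\sigma)&=\min_{\cD_P}\max\{J_\theta(1),J_{\theta'}(1)\},\\
\Lambda(\sigma)&=\min_{\cD_U}\min_t\max_\mu G_\mu(t),\\
\Lambda_C(\sigma)&=\min_{\cD_U}\max_\mu\min\{G_\mu(0),G_\mu(1)\}.
\end{aligned}
\end{equation*}
\end{definition}

The number $J_\theta(t)$ is the exponent of the event that the outputs follow the distributions $Q^\tau$ up to slot $nt$. The number $\max_\mu G_\mu(t)$ is the exponent of a utility error on this event when all later inputs are released unchanged.

\begin{proposition}
\label{pr:converse}
There are numbers $\epsilon_n=O(\sqrt{(\log n)/n})$, depending only on the source and the prior, with the following property. For every $n$-slot feedback policy and every nonempty $\Gamma\subseteq\Theta$, there is a schedule $\sigma$ such that
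\begin{align}
&J_\theta(1)\le\frac1n\log\frac1{\omega_\Gamma}+\epsilon_n\quad\text{for }\theta\in\Gamma,\label{eq:c1}\\
&\alpha_U\ge e^{-n(\Lambda(\sigma)+\epsilon_n)},\label{eq:c2}\\
&\min_{\cD_U}C(\PP_\theta\|\PP_{\theta'})\le n\Lambda_C(\sigma),\label{eq:c3}
\end{align}
where $\omega_\Gamma=\sum_{y^n}\min_{\theta\in\Gamma}\PP_\theta(y^n)$.
\end{proposition}

The proof, given in the appendix, conditions on a set of outputs whose likelihood ratios follow one path. The chain rule turns the conditional law into a schedule.

\subsection{A Matching Policy}
A channel is \emph{$u$-private} if $W_\theta$ is the same for all $\theta\in\Theta_u$. A schedule is \emph{$u$-private} if $Q^t=W^t_\theta$ for all $t$ and all $\theta\in\Theta_u$.

\begin{proposition}
\label{pr:direct}
For every schedule $\sigma$ and every $\delta>0$, there are feedback policies such that, for all large $n$ and all $\theta,\theta',\mu$,
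\begin{align}
&\alpha_P\ge e^{-n(E(\sigma)+\delta)},\qquad\alpha_U\le e^{-n(\Lambda(\sigma)-\delta)},\label{eq:d1}\\
&C_\mu(\PP_\theta\|\PP_{\theta'})\ge n\big(\min_tG_\mu(t)-\delta\big).\label{eq:d2}
\end{align}
If $\sigma$ is $u$-private, then also $\TV(\PP_\theta,\PP_{\theta'})\to0$ for $\theta,\theta'\in\Theta_u$.
\end{proposition}

The policy uses the scheduled channels while the output types stay close to the scheduled distributions. After the first deviation it uses the identity. The analysis is in the appendix. The almost-fixed-length tests of \cite{lalitha2016} similarly reserve a costly remedy for atypical observations. There the remedy is more samples, and here it is disclosure.

\begin{theorem}
\label{th:region}
Under the assumptions of Section~\ref{sec:problem}, the set of achievable pairs is the closure of
\begin{equation*}
\bigcup_\sigma\{(\lambda,E):\lambda\le\Lambda(\sigma),\ E\ge E(\sigma)\}.
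\end{equation*}
The set of Chernoff-achievable pairs is given by the same expression with $\Lambda_C$ in place of $\Lambda$. In that case schedules with at most $|\Theta|+1$ pieces suffice, and their order is irrelevant.
\end{theorem}

\begin{IEEEproof}
For the converse, apply Proposition~\ref{pr:converse} to a pair $\Gamma$ from $\cD_P$ of largest overlap. By (\ref{eq:pair}), $\omega_\Gamma\ge\alpha_P/|\Theta|^2$. Hence (\ref{eq:c1}) gives $E(\sigma)\le\frac1n\log\frac1{\alpha_P}+o(1)$. Together with (\ref{eq:c2}) or (\ref{eq:c3}), this proves both converses.

Both sets of pairs are closed by a diagonal argument. The first direct part is therefore (\ref{eq:d1}). For the second, compress $\sigma$ to length $1/N$ and repeat it $N$ times. This leaves each $J_\theta(1)$ unchanged, and the new $J_\theta(t)$ is within $J_\theta(1)/N$ of $tJ_\theta(1)$. Thus the new $G_\mu(t)$ is at least $\min\{G_\mu(0),G_\mu(1)\}-O(1/N)$, and (\ref{eq:d2}) applies. Finally, $\Lambda_C$ and $E$ depend only on $(J_\theta(1))_\theta$. This is a convex combination of vectors in $\mathbb R^\Theta$, so Carath\'eodory's theorem bounds the number of pieces.
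\end{IEEEproof}

\begin{remark}
The first region can be approximated with an explicit error. Since $J_\theta$ is nondecreasing,
\begin{equation}
G_\mu(t')\ge G_\mu(t)-B(t'-t)\quad\text{for }t'\ge t.
\label{eq:lip}
\end{equation}
Applying Carath\'eodory's theorem on each of $L$ equal intervals gives a schedule with at most $L(|\Theta|+1)$ pieces, the same $E$, and a loss of at most $B/L$ in $\Lambda$.
\end{remark}

\section{Optimal Management with Vanishing Leakage}
\label{sec:private}
A privacy exponent of zero still allows $\alpha_P\to0$. We now ask for more. A sequence of policies has \emph{vanishing leakage} if $\TV(\PP_\theta,\PP_{\theta'})\to0$ whenever $\theta$ and $\theta'$ are in the same class. Equivalently, $I(P;Y^n|U)\to0$.

For $S\subseteq\mathcal U$, let $\Theta_S=\bigcup_{u\in S}\Theta_u$ and
\begin{equation*}
\begin{aligned}
g_S(W)&=\max_{\theta,\theta'\in\Theta_S}h^2(W_\theta,W_{\theta'}),\\
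\ell_S(W)&=\max_{u\in S}\ \max_{\theta,\theta'\in\Theta_u}h^2(W_\theta,W_{\theta'}).
\end{aligned}
\end{equation*}

\begin{definition}
A set $S$ with $|S|\ge2$ is \emph{locked} if there is $K<\infty$ with $g_S(W)\le K\ell_S(W)$ for all $W\in\cW$. If $\cW$ contains a $u$-private channel, $\lambda_u$ denotes the supremum of $\Lambda(\sigma)$ over all $u$-private schedules.
\end{definition}

\begin{lemma}
\label{le:round}
Suppose that schedules $\sigma_n$ satisfy $J_\theta(1)\to0$ for all $\theta\in\Theta_u$. Then $\cW$ contains a $u$-private channel, and $\limsup_n\Lambda(\sigma_n)\le\lambda_u$.
\end{lemma}

\begin{lemma}
\label{le:locked}
If some set is locked, there is $c>0$ such that every feedback policy, of any length, has $\alpha_U\ge c$ or has $\TV(\PP_\theta,\PP_{\theta'})\ge c$ for two members of one class.
\end{lemma}

Both lemmas are proved in the appendix, the first by compactness and the second by a stopping time.

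\begin{theorem}
\label{th:private}
Under the assumptions of Section~\ref{sec:problem}, feedback policies with vanishing leakage and $\alpha_U\to0$ exist if and only if no set is locked and $\cW$ contains a $u$-private channel for every $u$. In that case the largest value of $\liminf_n\frac1n\log\frac1{\alpha_U}$ under vanishing leakage is
\begin{equation*}
\lambda^*=\min_{u\in\mathcal U}\lambda_u .
\end{equation*}
\end{theorem}

\begin{IEEEproof}
Under vanishing leakage, $\omega_\Gamma\to1$ for $\Gamma=\Theta_u$. By Proposition~\ref{pr:converse} and Lemma~\ref{le:round}, a $u$-private channel exists and the utility exponent is at most $\lambda_u$. If also $\alpha_U\to0$, Lemma~\ref{le:locked} excludes locked sets.

For the direct part we first estimate $U$ and then act on the estimate, an idea used in \cite{chernoff1959,log2019}. Here the estimate must be formed in public. Fix $K\ge1$ and start from $S=\mathcal U$. While $|S|\ge2$, take a channel $W$ with $g=g_S(W)>K\ell_S(W)$ and a pair $(\theta,\theta')$ attaining $g$. The two members lie in different classes because $g>\ell_S(W)$. Use $W$ in $N=\lceil\sqrt K/g\rceil\le2\sqrt K/g$ slots. Run the likelihood test between $\theta$ and $\theta'$ on these outputs, and delete the class of the loser from $S$. After $|\mathcal U|-1$ rounds one value $\hat U$ remains. The number of slots used is bounded independently of $n$.

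Each error probability of one such test is at most $(1-g)^N\le e^{-\sqrt K}$. For two members of a class in $S$, the outputs of the round have squared Hellinger distance at most $N\ell_S(W)\le2/\sqrt K$, hence total variation distance at most $2K^{-1/4}$. So a round deletes the true class with probability at most $e^{-\sqrt K}+2K^{-1/4}$. Couple the runs under two members of $\Theta_u$ round by round. Except with probability $O(K^{-1/4})$, they give the same outputs and end with $\hat U=u$.

In the remaining slots, use the policy of Proposition~\ref{pr:direct} for a $\hat U$-private schedule with $\Lambda(\sigma)\ge\lambda^*-\delta$. By the last claim of that proposition, the total variation distance within each class is $O(K^{-1/4})+o(1)$. Now take $(\theta,\theta')\in\cD_U$. Whatever the first-stage output $w$ is, (\ref{eq:pair}) and (\ref{eq:d1}) bound the overlap of the second-stage laws by $e^{-n(\lambda^*-2\delta)+O(1)}$. Since $\sum_w\max\{\PP_\theta(w),\PP_{\theta'}(w)\}\le2$, a bound of the same form holds for $\omega(\PP_\theta,\PP_{\theta'})$ and for $\alpha_U$. Also $\alpha_U\le\Pr(\hat U\ne U)=O(K^{-1/4})$. Letting $K\to\infty$ and $\delta\to0$ slowly with $n$ completes the proof.
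\end{IEEEproof}

For unconstrained channels the condition is linear-algebraic. Let $V_S$ be the span of the differences $p_\theta-p_{\theta'}$ with $\theta,\theta'\in\Theta_u$ and $u\in S$.

\begin{proposition}
\label{pr:linear}
If $p_\theta-p_{\theta'}\in V_S$ for all $\theta,\theta'\in\Theta_S$, where $|S|\ge2$, then $S$ is locked. For unconstrained $\cW$ the converse holds, and $\lambda^*>0$ whenever no set is locked.
\end{proposition}

\begin{IEEEproof}
In the first case each $W_\theta-W_{\theta'}$ is a linear combination of within-class differences, with coefficients independent of $W$. The Cauchy--Schwarz inequality and (\ref{eq:chi}) give $g_S\le K\ell_S$.

Otherwise some $f:\cX\to[-\frac12,\frac12]$ is orthogonal to $V_S$ but not to every difference. The channel with two outputs of probabilities $\frac12\pm f(x)$ has $\ell_S=0<g_S$.

If no set is locked, fix $u$ and form a $u$-private schedule that gives positive time to this channel for each $S=\{u,u'\}$. Then $J_\theta(1)>0$ for all $\theta\notin\Theta_u$. For each pair in $\cD_U$, the continuous function $\max_\mu G_\mu(t)$ is therefore positive at $t=1$. It is positive for $t<1$ because $p_\theta\ne p_{\theta'}$. Hence $\lambda_u>0$.
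\end{IEEEproof}

For a single set $S$, this is the null-space argument from the theory of perfect privacy \cite{calmon2015,rassouli2021}. The requirement on every subset resembles the characterization of privately computable functions in \cite{kushilevitz1992}.

\section{Examples}
\label{sec:examples}

\subsection{Binary Inputs}
Let $|\cX|=2$, as in the numerical example of \cite{lo2018}, and let $\cW$ be any admissible set. For $(\gamma,\gamma')\in\cD_P$ and any $\theta$, we have $W_\gamma-W_\theta=c(W_\gamma-W_{\gamma'})$, where $|c|\le c_0$ for a constant $c_0$ of the source. Jensen's inequality gives
\begin{equation*}
D(Q\|W_\theta)\le2D(Q\|W_\gamma)+\log\textstyle\sum_yW_\gamma(y)^2/W_\theta(y).
\end{equation*}
By (\ref{eq:chi}), the last term is at most $8c_0^2e^Bh^2(W_\gamma,W_{\gamma'})$. By (\ref{eq:var}), $2h^2(W_\gamma,W_{\gamma'})\le D(Q\|W_\gamma)+D(Q\|W_{\gamma'})$. Integrating and using $\Lambda(\sigma)\le\max_\theta J_\theta(1)$, we find that every achievable pair has
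\begin{equation*}
E\ge\lambda/(2+8c_0^2e^B).
\end{equation*}
So no single-slot feedback policy brings the privacy exponent in that example to zero at a positive utility exponent.

\subsection{Size of the Feedback Gain}
In the remaining examples $\cW$ is unconstrained, and channels are averaged over $Z$. Let $\Theta=\{0,1\}^2$ and $X=(X',X'')\in\{0,1\}\times\{\pm1\}$, where $\Pr(X'=1)=\rho\in(0,1)$ and
\begin{equation*}
\mathbb E_{u,p}[X''|X']=\begin{cases}(2u-1)a,&X'=1,\\(2u-1)(1+p)\varepsilon,&X'=0,\end{cases}
\end{equation*}
with $0<a<1$ and $0<\varepsilon\le\frac14$. For either $u$, a channel is $u$-private exactly when it treats $(0,+1)$ and $(0,-1)$ alike. It is then a degraded version of the channel $W^\circ$ that merges only these two letters. In particular, $\{0,1\}$ is not locked. By data processing, the best repeated $u$-private channel has utility exponent
\begin{equation*}
\lambda^\circ=-\log\big(1-\rho+\rho\sqrt{1-a^2}\big),
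\end{equation*}
and the best $u$-private schedule uses $W^\circ$ throughout. It has $J_\theta(t)=rt$ for $\theta\notin\Theta_u$, where $r=\rho a\log\frac{1+a}{1-a}$. Since $G_\mu(t)$ is then affine in $t$ and concave in $\mu$, the minimax theorem gives
\begin{equation}
\lambda^*=\min_{\cD_U}\max_\mu\min\{\mu r,\ C_\mu(p_\theta\|p_{\theta'})\}.
\label{eq:closed}
\end{equation}

Let $a=\varepsilon\to0$ with $\rho$ fixed. Up to $O(\varepsilon^3)$, we have $r=2\rho\varepsilon^2$, and the closest pair has $C_\mu=2\mu(1-\mu)\varepsilon^2$. Hence
\begin{equation*}
\frac{\lambda^\circ}{C_U}\to\rho,\qquad
\frac{\lambda^*}{C_U}\to\begin{cases}4\rho(1-\rho),&\rho\le\frac12,\\1,&\rho\ge\frac12.\end{cases}
\end{equation*}
In this limit, feedback restores the whole exponent as soon as the private channel alone retains half of it. With other parameters the gain is unbounded, even against longer blocks.

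\begin{theorem}
\label{th:gain}
For every $k\ge1$ and $\eta>0$, there is a source in this family with $\lambda^*=C_U$ on which every block-wise i.i.d.\ policy with block length at most $k$ and privacy exponent zero has utility exponent at most $\eta C_U$.
\end{theorem}

\begin{IEEEproof}
Put $\rho=\varepsilon^4$. The letters with $X'=0$ alone give $C_U\ge\min_{\cD_U}h^2(p_\theta,p_{\theta'})\ge(1-\rho)\varepsilon^2/2$. Below, implied constants depend only on $k$.

Let $W$ be a channel on blocks of length $l\le k$. By \cite[Theorem~1]{lo2018}, the exponents of its repetition are the minima of $\frac1lC(W_\theta\|W_{\theta'})$ over $\cD_U$ and over $\cD_P$. If the first is positive and the second is zero, then $W_{(u,0)}=W_{(u,1)}$ for some $u$. By symmetry let $u=1$.

Let $F_m$ be the output pmf when all letters of the block have $X'=0$ and independent signs of mean $m$. For $|m|\le\frac12$, it is within a factor $2^k$ of $F_0$. Expanding the input probabilities $\prod_i\frac12(1+mx''_i)$ shows that $F_m(y)$ is an affine function of $m$ plus $O(m^2)F_0(y)$. Therefore
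\begin{equation*}
F_\varepsilon(y)-F_{-\varepsilon}(y)=2\big(F_{2\varepsilon}(y)-F_\varepsilon(y)\big)+O(\varepsilon^2)F_0(y).
\end{equation*}
Squaring, dividing by $F_0(y)$, and summing as in (\ref{eq:chi}) gives $h^2(F_\varepsilon,F_{-\varepsilon})=O(h^2(F_{2\varepsilon},F_\varepsilon)+\varepsilon^4)$. Each $W_\theta$ is within total variation distance $k\rho$ of the corresponding $F_m$. Thus $h^2(F_{2\varepsilon},F_\varepsilon)\le2k\rho$, and the triangle inequality for $h$ yields $h^2(W_{(1,0)},W_{(0,0)})=O(\varepsilon^4)$. Concavity in $\mu$ gives $C\le2C_{1/2}=-2\log(1-h^2)$. So the utility exponent is $O(\varepsilon^4)$, uniformly in $a$. Fix $\varepsilon$ so small that this is at most $\eta C_U$ for all $a$.

For a pair in $\cD_U$, write $e^{-C_\mu}=(1-\rho)A_0(\mu)+\rho A_1(\mu)$ according to the value of $X'$. Both functions are strictly convex. The function $A_0$ does not depend on $a$ and has its minimum inside $(0,1)$, while $A_1$ has its minimum at $\frac12$. The maximizer of $C_\mu$ lies between these two points. As $a\to1$, it therefore stays away from $0$, while $C_U$ stays bounded and $r\to\infty$. By (\ref{eq:closed}), $\lambda^*=C_U$ for $a$ close to $1$.
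\end{IEEEproof}

\begin{remark}
The gain needs a leakage that vanishes without being zero. If the laws within a class coincide exactly, every channel that is used is a degraded version of $W^\circ$, and the exponent is at most $\lambda^\circ$.
\end{remark}

\subsection{Three Utility Values}
Let $\cX=\{\pm1\}^2$. For small $\varepsilon$, identify a hypothesis with the vector $\beta$ in its pmf $\frac14(1+\varepsilon(\beta_1x_1+\beta_2x_2+\beta_3x_1x_2))$.

\emph{Feedback can be necessary for consistency.} Let $\Theta_0=\{(1,\pm1,0)\}$, $\Theta_1=\{(0,1,0)\}$, and $\Theta_2=\{(0,-1,0)\}$. Proposition~\ref{pr:linear} gives $\lambda^*>0$. For channels fixed in advance, vanishing leakage forces the sum over all slots of the squared Hellinger distances within $\Theta_0$ to vanish. The pmfs of classes $1$ and $2$ have the same difference as those within $\Theta_0$. By (\ref{eq:chi}), their sum vanishes too, so $\alpha_U$ does not tend to zero.

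\emph{The order of the channels can matter.} Let $\Theta_0=\{(0,0,0),(0,0,-1)\}$, and let classes $1$ and $2$ consist of $\theta_1=(1,0,0)$ and $\theta_2=(0,\frac35,5)$. No set is locked. We measure exponents in units of $\varepsilon^2/2$ and omit terms that vanish uniformly as $\varepsilon\to0$. Then $C_\mu=\mu(1-\mu)\|\beta-\beta'\|_2^2$ and $C_U=\frac14$. The identity channel and (\ref{eq:var}) give $\lambda_1=\lambda_2=C_U$.

For class $0$, release only $x_1$ until $t=\frac14$ and only $x_2$ afterwards. Then $J_{\theta_1}(t)=\min\{t,\frac14\}$ and $J_{\theta_2}(t)=\frac9{25}(t-\frac14)^+$. For $\theta_1$ against class $0$, take $\mu=\frac12$ if $t\le\frac14$ and $\mu=1$ otherwise. For $\theta_2$ against any other hypothesis, take $\mu=\frac12$ if $t\le\frac{24}{25}$ and $\mu=1$ otherwise. In every case $G_\mu(t)\ge\frac14$, so $\lambda^*=\frac14$.

A constant mixture of channels does worse. A $0$-private channel has the form $W(y|x)=w_y(1+a_yx_1+b_yx_2)$ with $|a_y|+|b_y|\le1$. The divergences from its class-$0$ output to its outputs under $\theta_1$ and $\theta_2$ are $\sum_yw_ya_y^2$ and $\frac9{25}\sum_yw_yb_y^2$. So a $0$-private schedule with $J_{\theta_j}(t)=r_jt$ has $r_2\le\frac9{25}(1-r_1)$. If $r_1\ge\frac9{25}$, then $\Lambda\le r_2$. Otherwise $\Lambda\le\max_\mu\min\{\mu r_1,\mu(1-\mu)\}=r_1(1-r_1)$. In both cases $\Lambda\le\frac{144}{625}<\frac14$.

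\section{Conclusion}
\label{sec:conclusion}
We found the exact privacy and utility exponents of policies that choose each channel from the past outputs and keep no private memory. We also determined when such policies can identify the utility hypothesis with vanishing leakage, and how reliably. Depending on the source, single-slot feedback can be unable to remove the leakage, or can remove it at no cost in the utility exponent. Policies with a few bits of private memory, and feedback policies that meet the energy constraint only over the whole horizon, are not covered by these results.

\appendix

\subsection{Proof of Proposition \ref{pr:converse}}
\begin{IEEEproof}
Let $n\ge2$. We first show that, uniformly in $a,b\ge0$ and $0\le m\le n$,
\begin{equation}
\begin{aligned}
&-\log\omega(e^{-a}p_\theta^{\otimes m},e^{-b}p_{\theta'}^{\otimes m})\le O(\log n)\\
&\quad+\max_\mu\{\mu a+(1-\mu)b+mC_\mu(p_\theta\|p_{\theta'})\}.
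\end{aligned}
\label{eq:types}
\end{equation}
This is clear for $m=0$. For $m\ge1$, by (\ref{eq:var}) and the minimax theorem, the maximum equals
\begin{equation*}
\min_R\max\{a+mD(R\|p_\theta),\ b+mD(R\|p_{\theta'})\}.
\end{equation*}
Rounding the minimizer to an $m$-type $R'$ changes both entries by $O(\log n)$. Both product measures are constant on the type class of $R'$. Its probability under a pmf $q$ is at least $(m+1)^{-|\cX|}e^{-mD(R'\|q)}$ \cite[Chapter~11]{cover2006}. This proves (\ref{eq:types}).

\emph{A set of similar outputs.} Let $L=\lceil\sqrt{n/\log n}\rceil$, $n_j=\lfloor jn/L\rfloor$, and $t_j=n_j/n$ for $0\le j\le L$. Fix $\gamma\in\Gamma$. Label each $y^n$ in the common support by the integers
\begin{equation*}
\Big\lfloor\log\frac{\PP_\theta(y^{n_j})}{\PP_\gamma(y^{n_j})}\Big\rfloor,\qquad\theta\in\Theta,\quad1\le j\le L.
\end{equation*}
There are at most $M=(2Bn+2)^{L|\Theta|}$ labels. Hence the set $A$ of outputs with some one label has $\PP_\theta(A)\ge\omega_\Gamma/M$ for all $\theta\in\Gamma$. Let $A_j$ be the set of prefixes of length $n_j$ of members of $A$, and let $\nu_j=\PP_\gamma(\cdot|A_j)$ on these prefixes. Each ratio $\PP_\theta/\PP_\gamma$ varies by at most a factor $e$ on $A_j$, so
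\begin{equation}
\PP_\theta(w)\ge e^{-1}\PP_\theta(A_j)\nu_j(w),\qquad w\in A_j,\quad\theta\in\Theta.
\label{eq:flat}
\end{equation}

\emph{The schedule.} Put $\QQ=\nu_L$. Divide $[\frac{i-1}n,\frac in]$ into intervals of lengths $\QQ(y^{i-1})/n$, one for each prefix of positive $\QQ$-probability. On the interval of $y^{i-1}$, use the channel $f_i(y^{i-1})$ and the pmf $\QQ(\cdot|y^{i-1})$. By the chain rule,
\begin{equation}
nJ_\theta(i/n)=D(\QQ^{(i)}\|\PP_\theta^{(i)}),
\label{eq:chain}
\end{equation}
where the superscript denotes the marginal law of $Y^i$.

By (\ref{eq:flat}) with $j=L$, we have $nJ_\theta(1)\le1-\log\PP_\theta(A)$. This gives (\ref{eq:c1}), since $\log M=O(\sqrt{n\log n})$. Next, $C_\mu(\PP_\theta\|\PP_{\theta'})$ is at most $nG_\mu(0)$ by data processing, and at most $nG_\mu(1)$ by (\ref{eq:var}) with $R=\QQ$. This gives (\ref{eq:c3}).

\emph{The utility error.} The law $\QQ^{(n_j)}$ is supported on $A_j$, so (\ref{eq:chain}) implies $\PP_\theta(A_j)\ge e^{-nJ_\theta(t_j)}$ for every $\theta$. Given a prefix $w\in A_j$, the remaining $m=n-n_j$ outputs arise from the remaining inputs through a channel that does not depend on $\theta$. By data processing and (\ref{eq:flat}),
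\begin{equation*}
\begin{aligned}
\omega(\PP_\theta,\PP_{\theta'})&\ge\sum_{w\in A_j}\omega\big(\PP_\theta(w)p_\theta^{\otimes m},\PP_{\theta'}(w)p_{\theta'}^{\otimes m}\big)\\
&\ge e^{-1}\omega\big(e^{-nJ_\theta(t_j)}p_\theta^{\otimes m},e^{-nJ_{\theta'}(t_j)}p_{\theta'}^{\otimes m}\big).
\end{aligned}
\end{equation*}
With (\ref{eq:types}) and (\ref{eq:pair}), we obtain
\begin{equation*}
-\log\alpha_U\le n\max_\mu G_\mu(t_j)+O(\log n)
\end{equation*}
for every $j$ and every pair in $\cD_U$. By (\ref{eq:lip}), passing from the points $t_j$ to all $t$ costs at most $B(1/L+1/n)$ in the exponent. This gives (\ref{eq:c2}).
\end{IEEEproof}

\subsection{Proof of Proposition \ref{pr:direct}}
\begin{IEEEproof}
Take $0=t_0<\dots<t_L=1$ with $t_j-t_{j-1}\le\delta/(4B)$ such that $\sigma$ has a constant value $(W^{(j)},Q^{(j)})$ on $(t_{j-1},t_j)$. By lower semicontinuity, there is $\eta>0$ such that $\|Q-Q^{(j)}\|_1\le\eta$ implies
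\begin{equation*}
D(Q\|W^{(j)}_\theta)\ge D(Q^{(j)}\|W^{(j)}_\theta)-\delta/8
\end{equation*}
for all $j$ and $\theta$. Put $n_j=\lfloor nt_j\rfloor$. Segment $j$ consists of the slots $n_{j-1}+1,\dots,n_j$. It \emph{passes} if its output type is within $\eta$ of $Q^{(j)}$. In segment $j$ the policy uses $W^{(j)}$ if all earlier segments passed, and the identity otherwise.

For each segment choose a type that is supported within the support of $Q^{(j)}$ and tends to $Q^{(j)}$. For large $n$, every $\PP_\theta$ is constant on the product of these type classes and gives it probability $e^{-nJ_\theta(1)+o(n)}$. With (\ref{eq:pair}), this proves the bound on $\alpha_P$.

For $j<L$, let $H_j$ be the event that segment $j$ is the first to fail. Let $H_L$ be the event that the first $L-1$ segments pass. These events partition the outputs. A type class $Q$ of length $m$ has probability at most $e^{-mD(Q\|q)}$ under a pmf $q$, and there are polynomially many types. Hence $\PP_\theta(H_j)\le e^{-n(J_\theta(t_{j-1})-\delta/4)}$ for large $n$. The event $H_j$ depends only on $Y^{n_j}$, and on it the identity is used after slot $n_j$. H\"older's inequality on the prefixes gives
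\begin{equation*}
\begin{aligned}
&\sum_{y^n\in H_j}\PP_\theta(y^n)^\mu\PP_{\theta'}(y^n)^{1-\mu}\\
&\quad\le\PP_\theta(H_j)^\mu\PP_{\theta'}(H_j)^{1-\mu}e^{-(n-n_j)C_\mu(p_\theta\|p_{\theta'})}\\
&\quad\le e^{-n(G_\mu(t_{j-1})-\delta/2)}.
\end{aligned}
\end{equation*}
Summing over $j$ with one $\mu$ proves (\ref{eq:d2}). For the overlap we use $\min\{a,b\}\le a^\mu b^{1-\mu}$ with the best $\mu$ for each $j$. With (\ref{eq:pair}), this proves the bound on $\alpha_U$.

If $\sigma$ is $u$-private, the laws $\PP_\theta$ with $\theta\in\Theta_u$ agree on the event that all segments pass. Its probability tends to one by the law of large numbers.
\end{IEEEproof}

\subsection{Proof of Lemma \ref{le:round}}
\begin{IEEEproof}
Put $\Delta(W,Q)=\sum_{\gamma\in\Theta_u}D(Q\|W_\gamma)$. Any sequence of pairs $(W,Q)$ with $\Delta\to0$ has a subsequence on which $W\to V\in\cW$. By Pinsker's inequality, $Q\to V_\gamma$ for each $\gamma\in\Theta_u$, so $V$ is $u$-private. The assumption provides such a sequence, which proves the first claim. Along the subsequence, for $\gamma\in\Theta_u$ and any $\theta$,
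\begin{equation}
D(Q\|W_\theta)=D(Q\|W_\gamma)+\sum_yQ(y)\log\frac{W_\gamma(y)}{W_\theta(y)}
\label{eq:split}
\end{equation}
tends to $D(V_\gamma\|V_\theta)$. Indeed, the logarithm is bounded by $B$ in absolute value and converges wherever $V_\gamma(y)>0$.

It follows that for each $\eta>0$ there is $\zeta>0$ with this property: if $\Delta(W,Q)\le\zeta$, some $u$-private $V$ satisfies $D(Q\|W_\theta)\le D(V_\gamma\|V_\theta)+\eta$ for all $\theta$. Replace every piece of $\sigma_n$ with $\Delta\le\zeta$ by such a pair $(V,V_\gamma)$, and every other piece by an arbitrary $u$-private pair. Since $\int_0^1\Delta\,dt\to0$, the other pieces have total length $o(1)$. On them $D(Q\|W_\theta)\le\Delta+B$ by (\ref{eq:split}). So each $J_\theta(t)$ decreases by at most $\eta+o(1)$, uniformly in $t$. Hence $\Lambda(\sigma_n)\le\lambda_u+\eta+o(1)$.
\end{IEEEproof}

\subsection{Proof of Lemma \ref{le:locked}}
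\begin{IEEEproof}
Let $g_S\le K\ell_S$ with $K\ge1$. Let $H$ be the event $\sum_{i\le n}g_S(W_i)\ge1$. Let $T$ be the first slot at which the partial sum reaches $1$, with $T=n$ outside $H$. Then $\sum_{i\le T}g_S(W_i)\le2$. The Kullback-Leibler divergence is at most the $\chi^2$-divergence. So the chain rule and (\ref{eq:chi}) bound the divergence between the laws of $Y^T$ under any two members of $\Theta_S$ by $16e^B$. Fix $\gamma\in\Theta_S$. By data processing, every event $A$ determined by $Y^T$ with $\PP_\gamma(A)>0$ satisfies
\begin{equation}
\PP_\theta(A)\ge\exp\Big(-\frac{16e^B+\log2}{\PP_\gamma(A)}\Big),\qquad\theta\in\Theta_S.
\label{eq:contig}
\end{equation}

Suppose that $\PP_\gamma(H)\le\frac12$. Let $A$ be the event that $H$ fails and the Bayes test returns the class of $\gamma$. It is determined by $Y^T$. If $\PP_\gamma(A)<\frac14$, the test errs under $\gamma$ with probability at least $\frac14$. Otherwise (\ref{eq:contig}) bounds its error probability from below under a member of another class in $S$. Either way, $\alpha_U$ is at least a positive constant.

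Now suppose that $\PP_\gamma(H)>\frac12$. On $H$ we have $\sum_{i\le T}\ell_S(W_i)\ge1/K$. Put $b=1/(K|\Theta|^2)$. By a union bound, there are $\theta,\theta'$ in one class of $S$ such that, with $h_i=h(W_{i,\theta},W_{i,\theta'})$, the event $A=\{\sum_{i\le T}h_i^2\ge b\}$ has $\PP_\gamma(A)\ge1/(2|\Theta|^2)$. By (\ref{eq:contig}), $\PP_\theta(A)\ge c'$ for a constant $c'>0$. Given the past, $\sqrt{W_{i,\theta}W_{i,\theta'}}/(1-h_i^2)$ is a pmf. Therefore
\begin{equation*}
\begin{aligned}
1&=\sum_{y^n}\sqrt{\PP_\theta(y^n)\PP_{\theta'}(y^n)}\prod_{i=1}^n\frac1{1-h_i^2}\\
&\ge\sum_{y^n}\min\{\PP_\theta(y^n),\PP_{\theta'}(y^n)\}\big(1+b\,\mathbf 1_A(y^n)\big)\\
&\ge1-v+b(c'-v),
\end{aligned}
\end{equation*}
where $v=\TV(\PP_\theta,\PP_{\theta'})$. Thus $v\ge bc'/(1+b)$. None of the constants depends on $n$ or on the policy.
\end{IEEEproof}

\end{document}
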